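# Parametric Sum of Squares Relaxations: a Counterexample and a Short Proof under Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Renner (2012) asserts a parameter-independent degree bound for Schmüdgen's Positivstellensatz and deduces that the associated relaxations converge uniformly. We show that both assertions are false as stated, and we give short proofs of corrected versions. Let the parameter set be compact and semi-algebraic, and let the feasible sets be nonempty and lie in the open unit cube. If the feasible set depends continuously on the parameter, Renner's bound holds for all objectives of norm at most one, as a consequence of a stronger bound. If the optimal value is continuous, the relaxations of degree $k$ converge uniformly, with error $O(\log^2k/k^2)$. For strictly feasible families, each continuity assumption is necessary.

**Keywords:** parametric optimization, Schmüdgen's Positivstellensatz, degree bounds, uniform convergence

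## 1 Introduction

This paper concerns the parametric problem

$$f^*(p)=\min\{f(x,p)\mid g_1(x,p)\ge0,\dots,g_m(x,p)\ge 0\}$$

and its sum of squares relaxations in the sense of Lasserre (2001). Write $K(p)\subset\mathbb R^n$ for the feasible set, and $T_k(p)$ for the cone of polynomials

$$\sum_{\delta\in\{0,1\}^m}\sigma_\delta\, g_1^{\delta_1}(X,p)\cdots g_m^{\delta_m}(X,p),$$

where each $\sigma_\delta$ is a sum of squares and each summand has degree at most $k$. The relaxation of degree $k$ has the value

$$f_k^*(p)=\sup\{\rho\mid f(X,p)-\rho\in T_k(p)\}.$$

If $K(p)$ is nonempty and compact, then $f_k^*(p)$ increases to $f^*(p)$ by the theorem of Schmüdgen (1991). Schweighofer (2004) gave a rate for fixed $p$, and Lasserre (2010) constructed lower bounds for $f^*$ that converge almost uniformly. The main theorem of Renner (2012) claims a degree bound that is independent of $p$.

**That theorem cannot be proved at its stated strength, because it is false.** So is the uniform convergence derived from it. We refute both with one univariate constraint. We then prove Renner's bound after two changes: the objective is normalized, and $K(p)$ varies continuously. The counterexample shows that neither change can be omitted.

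The proof treats the parameter and the coefficients of the objective as variables, so that one Positivstellensatz identity serves a whole compact family. A Chebyshev polynomial removes the denominator from this identity, and Taylor's formula reduces all objectives to quadratic ones. We use neither Schweighofer's bound nor the three tools of Renner's argument, namely Pólya's theorem, Łojasiewicz's inequality and Gröbner bases.

Several ingredients have precedents.

- Stengle (1996) showed that degrees can blow up as the minimum tends to zero. Henrion, Le Franc and Magron (2024) gave a univariate family whose relaxations converge arbitrarily slowly as a parameter tends to a limit. Our counterexample exhibits these two known phenomena.
- For a fixed set and a fixed objective, Taveira Blomenhofer et al. (2026) announced the sharp rate $\log^2k/k^2$, with Lean proofs.
- The closest written argument is that of Zhao and Gan (2026), who combine Stengle certificates with Chebyshev polynomials to bound Putinar certificates. They fix the constraints and a bound on the degree of the objective, and they estimate the degree and size of certificates over all such objectives. We need no such estimates, and our constant is independent of both the parameter and the degree.
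- Applying the Positivstellensatz with coefficients as variables is a device from continuous solutions of Hilbert's 17th problem, see Delzell, González-Vega and Lombardi (1993). The kernel in Lemma 10 is classical. It was used for Schmüdgen certificates on the cube by Laurent and Slot (2023).

## 2 Main result

Our conventions are as follows.

- $P\subset\mathbb R^s$ is compact and semi-algebraic, and $g_1,\dots,g_m\in\mathbb R[X,Y]$, where $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_s)$.
- Unless stated otherwise, $\emptyset\ne K(p)\subset(-1,1)^n$ for all $p\in P$. Thus $S=\{(x,p)\mid p\in P,\ x\in K(p)\}$ is compact.
- $K$ is *continuous* if $p_j\to p$ in $P$ and $x\in K(p)$ imply $\operatorname{dist}(x,K(p_j))\to0$. The other half of Hausdorff continuity is automatic.
- A parameter $p$ is *strictly feasible* if some $x$ satisfies $g_i(x,p)>0$ for all $i$.
- For $f=\sum a_\alpha X^\alpha$ put $\|f\|_1=\sum|a_\alpha|$ and, following Schweighofer, $\|f\|=\max|a_\alpha|\,\alpha_1!\cdots\alpha_n!/|\alpha|!$.
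- The index $k$ of $T_k(p)$ may be real. Note that $T_k(p)\,T_l(p)\subset T_{k+l}(p)$.

In this notation, Theorems 2 and 5 of Renner (2012) assert the following.

**(R1)** There is a $c$ such that, for all $p\in P$, every $f\in\mathbb R[X]$ of degree $d\ge1$ with $f^*=\min_{K(p)}f>0$ lies in $T_k(p)$ for

$$k=\frac{8(2n)^D\ln D}{f^*}+D(2n+m+1)+1+c.$$

Here $D\ge\max\{d,2\}$ is an explicit number determined by $d,n,m,s$ and the degrees of the $g_i$. Its value will play no role.

**(R2)** For $f\in\mathbb R[X,Y]$, the functions $f_k^*$ converge to $f^*$ uniformly on $P$. This is claimed whenever each $K(p)$ is nonempty and compact.

To test these claims we use a standard closedness argument.

**Lemma 1.** *Let $p_j\to p$ in $P$, with $p$ strictly feasible. If $f_j\in T_k(p_j)$ and $f_j\to f$ coefficientwise, then $f\in T_k(p)$.*

*Proof.* There are a ball $B$ and a $\gamma>0$ such that all products $g_1^{\delta_1}\cdots g_m^{\delta_m}(\cdot,p_j)$ are at least $\gamma$ on $B$ for large $j$. The multipliers in a representation of $f_j$ then have degree at most $k$ and satisfy $0\le\sigma_{\delta,j}\le f_j/\gamma$ on $B$. Hence they converge along a subsequence. The limits are sums of squares, since the cone of sums of squares of degree at most $k$ is closed. They represent $f$, and the summands still have degree at most $k$. ∎

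**Theorem 2.** *Let $n=m=s=1$, $P=[0,1]$ and*

$$g(X,Y)=(X^2+Y)(4X-1)(1-2X),$$

*so that $K(p)=[\frac14,\frac12]$ for $p>0$ and $K(0)=\{0\}\cup[\frac14,\frac12]$. For every $k$:*

*(a) $X-\frac18\notin T_k(p)$ for all sufficiently small $p>0$;*

*(b) $X+\varepsilon\notin T_k(0)$ for all sufficiently small $\varepsilon>0$.*

*Consequently (R2) is false, and (R1) is false even if restricted to $\|f\|=1$. Without a normalization, (R1) is false even for $P=\{0\}$.*

*Proof.* Since $g(\frac13,0)>0$, Lemma 1 applies at $p=0$. If (a) failed, then $X-\frac18\in T_k(0)$. But this polynomial is negative at $0\in K(0)$.

If (b) failed, then $X=\sigma_0+\sigma_1g(X,0)$ with sums of squares $\sigma_0,\sigma_1$. This forces $\sigma_0(0)=0$, so $X^2$ divides the right side, which is absurd.

The polynomial $X-\frac18$ has norm $1$, and its minimum is $\frac18$ for all $p>0$. So (a) contradicts (R1). For $f=X$, (a) gives $f_k^*(p)\le\frac18<\frac14=f^*(p)$ for small $p>0$, which contradicts (R2). Finally, $1+X/\varepsilon$ has minimum $1$ on $K(0)$, so (b) contradicts (R1) for $P=\{0\}$. ∎

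The proof of (a) is unchanged if we add the constraints $\frac34\pm X\ge0$ and $\frac12-g\ge0$. So the explicit bound in Renner's Corollary 3 fails as well.

One faulty step in Renner's proof is his Theorem 7, which bounds the Pólya exponent without reference to the size of the coefficients. No such bound exists. The forms $F_\lambda=\lambda(X_1-X_2)^2+(X_1+X_2)^2$, $\lambda>0$, all have minimum $1$ on the simplex. Suppose $(X_1+X_2)^NF_\lambda$ had positive coefficients for one $N$ and all $\lambda$. Then $(X_1+X_2)^N(X_1-X_2)^2$ would have nonnegative coefficients, although it vanishes at $(1,1)$.

The corrected main theorem reads as follows. It is proved in Section 3.

**Theorem 3.** *Let $\emptyset\neq K(p)\subset(-1,1)^n$ for all $p\in P$, and let $K$ be continuous. Then there is a constant $C$, depending only on $P$ and $g_1,\dots,g_m$, with the following property. For all $p\in P$, every $f\in\mathbb R[X]$ of degree $d\geq1$ with $f^*=\min_{K(p)}f>0$ lies in $T_k(p)$ for*

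$$k=C\sqrt\kappa\,\ln(2\kappa),\qquad\text{where }\kappa=\frac{d^2\|f\|_1}{f^*}.$$

**Corollary 4.** *Under the assumptions of Theorem 3, one may take $k=5(2n)^d\|f\|/f^*+c$, with $c$ independent of $p$, $f$ and $d$. In particular, (R1) holds for all $f$ with $\|f\|\le1$.*

*Proof.* We have $\kappa\ge1$, and there is a $c$ with $C\sqrt\kappa\ln(2\kappa)\le\kappa+c$ for all $\kappa\ge1$. The multinomial theorem gives $\|f\|_1\le(d+1)n^d\|f\|$. Now use $d^2(d+1)\le5\cdot2^d$ and $5<8\ln 2\le 8\ln D$. ∎

For uniform convergence, only the optimal value has to be continuous.

**Theorem 5.** *Let $\emptyset\neq K(p)\subset(-1,1)^n$ for all $p\in P$. Let $f\in\mathbb R[X,Y]$, and suppose that $f^*$ is continuous on $P$. Then $f_k^*\to f^*$ uniformly on $P$. More precisely, $\sup_P(f^*-f_k^*)=O(\log^2k/k^2)$.*

The rate is proved in Section 3. The convergence alone follows from the classical Theorems 7 and 8 below, with the certificates of Lasserre (2010).

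*Proof of uniform convergence.* Given $\varepsilon>0$, Weierstrass' theorem provides $w\in\mathbb R[Y]$ with $f^*-\varepsilon<w<f^*$ on $P$. Then $f-w>0$ on $S$. Write $P$ as a finite union of basic closed sets, and apply Schmüdgen's theorem to $f-w$ over each of them, in the variables $(X,Y)$. Substituting $Y=p$ gives $f(X,p)-w(p)\in T_k(p)$ with one $k$ for all $p$. Hence $f^*-\varepsilon<f^*_l\le f^*$ on $P$ for all $l\ge k$. ∎

By rescaling, Theorem 5 covers every family of nonempty, uniformly bounded feasible sets with continuous $f^*$. Compactness of each $K(p)$ would not suffice. To see this, take $P=[0,1]$, $f=X_1X_2$, and the constraints $g(X_1,0)\geq0$ and $\pm X_2(YX_2-1)\ge0$, with $g$ from Theorem 2. Then $f^*=0$. For $p>0$, substituting $X_2=1/p$ into a certificate of degree $k$ for $f+1$ yields one for $X_1+p$. By Theorem 2(b), this is impossible for small $p$.

The continuity assumptions cannot be weakened for strictly feasible families.

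**Proposition 6.** *Suppose that every $p\in P$ is strictly feasible.*

*(a) If (R1) holds for all $f$ with $\|f\|=1$, then $K$ is continuous.*

*(b) If $f_k^*\to f^*$ uniformly on $P$, then $f^*$ is continuous.*

*Proof.* (a) Otherwise there are $p_j\to p$, $x\in K(p)$ and $\eta>0$ with $\operatorname{dist}(x,K(p_j))\ge\eta$ for all $j$. After normalizing $f=|X-x|^2-\eta^2/2$, (R1) gives $f\in T_k(p_j)$ with $k$ independent of $j$. Lemma 1 gives $f\in T_k(p)$, contradicting $f(x)<0$.

(b) The function $f^*$ is lower semicontinuous because $S$ is compact. If it is not continuous, there are $p_j\to p$ and $\rho$ with $\inf_j f^*(p_j)>\rho>f^*(p)$. Uniform convergence gives one $k$ with $f(X,p_j)-\rho\in T_k(p_j)$ for all $j$. Lemma 1 then gives $f^*(p)\ge\rho$, a contradiction. ∎

## 3 Proof of the main theorem

### 3.1 Preliminaries

Besides the Tarski–Seidenberg theorem, we rely on the following classical results. The only degree bounds among them are univariate.

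**Theorem 7.** (Bochnak, Coste and Roy, 1998, Th. 2.7.2) *Every closed semi-algebraic set is a finite union of basic closed sets, that is, of sets $\{a_1\ge0,\dots,a_l\ge0\}$ with polynomials $a_j$.*

**Theorem 8.** *Let $T$ be the preordering generated by finitely many real polynomials, and let $Z$ be the set where they are all nonnegative.*

*(a)* (Krivine–Stengle; Bochnak, Coste and Roy, 1998, Cor. 4.4.3) *If $h\ge0$ on $Z$, then $\sigma h=h^{2N}+\tau$ for some $\sigma,\tau\in T$ and some integer $N\ge1$.*

*(b)* (Schmüdgen, 1991) *If $Z$ is compact and $h>0$ on $Z$, then $h\in T$.*

**Theorem 9.** (See Powers and Reznick, 2000.) *Let $v\in\mathbb R[t]$. If $v\ge0$ on $(-\infty,1]$, then $v=v_0+(1-t)v_1$. If $v\ge0$ on $[-1,1]$, then $v=v_0+(1-t)v_1+(1+t)v_2+(1-t^2)v_3$. In both cases the $v_i$ are sums of squares, and every summand has degree at most $\deg v$.*

We also need a polynomial partition of unity. It comes from the Fejér–Korovkin kernel.

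**Lemma 10.** *For each integer $r\ge2$ there are $z_1,\dots,z_r\in[-1,1]$ and $\varphi_1,\dots,\varphi_r\in\mathbb R[t]$ of degree at most $r-2$ such that, on $[-1,1]$,*

$$\varphi_j\ge0,\qquad\sum_j\varphi_j=1,\qquad V(t):=\sum_j\varphi_j(t)(t-z_j)^2\le\frac{\pi^2}{r^2}.$$

*Proof.* Put $a_l=\sin(l\pi/r)$ and $F(\theta)=\big|\sum_{l=1}^{r-1}a_le^{il\theta}\big|^2\big/\sum_{l=1}^{r-1} a_l^2$. This is an even, nonnegative trigonometric polynomial of degree $r-2$ with mean $1$. Since $a_0=a_r=0$ and $a_{l-1}+a_{l+1}=2a_l\cos(\pi/r)$, the mean of $F(\theta)\cos\theta$ is $\cos(\pi/r)$. Set

$$\omega_j=\frac{2\pi j}r,\qquad z_j=\cos\omega_j,\qquad\varphi_j(\cos\theta)=\frac{F(\theta-\omega_j)+F(\theta+\omega_j)}{2r}.$$

Averaging a trigonometric polynomial of degree less than $r$ over $r$ equally spaced points gives its mean. Hence $\sum\varphi_j=1$. Likewise, $(\cos\theta-\cos\omega)^2\le2-2\cos(\theta\pm\omega)$ gives $V\le2-2\cos(\pi/r)\le\pi^2/r^2$. ∎

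### 3.2 Main part

The next lemma supplies all the uniformity in the parameter. We identify polynomials of bounded degree with their coefficient vectors.

**Lemma 11.** *Let $Q$ be a compact semi-algebraic set of pairs $(p,h)$, where $p\in P$, and $h\in\mathbb R[X]$ has degree at most $e$ and is nonnegative on $K(p)$. Then there is a $C_Q$ such that*

$$h+\varepsilon\in T_k(p),\qquad k=C_Q\,\varepsilon^{-1/2}\ln(2/\varepsilon),$$

*for all $(p,h)\in Q$ and all $0<\varepsilon\le1$.*

*Proof.* By Theorem 7 we may assume $Q=\{a_1\ge0,\dots,a_l\ge0\}$. Regard $p$ and the coefficients of $h$ as additional variables. In these variables and $X$, let $T$ be the preordering generated by the $g_i$ and the $a_j$. The corresponding set $Z=\{(x,p,h)\mid(p,h)\in Q,\ x\in K(p)\}$ is compact, and $h\ge0$ on $Z$. After dividing all $h$ by one constant, we may assume $h<1$ on $Z$.

Theorem 8 provides $N\ge1$, $M\geq1$ and polynomials $\sigma,\tau$ with

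$$\sigma h=h^{2N}+\tau,\qquad\sigma,\ \tau,\ 1-h,\ M-\sigma\in T.\tag{1}$$

Now substitute a point $(p,h)$ of $Q$. The $a_j$ become nonnegative constants. So the four polynomials in (1) lie in $T_b(p)$, for some $b\ge e$ that does not depend on the point. By Theorem 9, $v(h)\in T_{b\deg v}(p)$ for every $v\in\mathbb R[t]$ that is nonnegative on $(-\infty,1]$.

Let $\chi_r$ be the Chebyshev polynomial of degree $r=\lceil\varepsilon^{-1/2}\log_2(2M/\varepsilon^N)\rceil$, and put

$$u(t)=\frac\varepsilon M\,\chi_r(1-2t)^2,\qquad v(t)=t+\varepsilon+t^{2N}u(t),\qquad w(t)=\frac\varepsilon M-t\,u(t).$$

All three are nonnegative on $(-\infty,1]$. This is clear for $u$. For $w$ it follows from $|\chi_r|\le1$ on $[-1,1]$. For $v$ only the range $t\le-\varepsilon$ needs checking. There

$$\chi_r(1-2t)\ge\chi_r(1+2\varepsilon)\ge\tfrac12(1+2\sqrt\varepsilon)^r\ge\tfrac12\,2^{r\sqrt\varepsilon}\ge M\varepsilon^{-N},$$

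so $u(t)\ge\varepsilon^{1-2N}\ge|t|^{1-2N}$ and $t^{2N}u(t)\ge|t|$.

By (1) we have the identity

$$h+2\varepsilon=v(h)+\sigma\,w(h)+\tau\,u(h)+\frac\varepsilon M(M-\sigma).$$

Each term on the right lies in $T_{2b(r+N)}(p)$. Replacing $\varepsilon$ by $\varepsilon/2$ finishes the proof. ∎

*Proof of the rate in Theorem 5.* The set $Q=\{(p,\,f(X,p)-f^*(p))\mid p\in P\}$ is semi-algebraic by Tarski–Seidenberg. It is compact because $f^*$ is continuous. For large $k$, apply Lemma 11 with $\varepsilon=(2C_Q\ln k/k)^2$. ∎

For Theorem 3 the constant must not depend on the degree of $f$. We therefore apply Lemma 11 only to polynomials of degree at most two.

*Proof of Theorem 3.* Consider

$$Q=\{(p,h)\mid p\in P,\ \deg h\le2,\ \|h\|_1\le4n+4,\ h\ge0\text{ on }K(p)\}.$$

This set is bounded and semi-algebraic, and it is closed because $K$ is continuous. So Lemma 11 applies to it.

Since $S$ is compact, there is an $\eta\in(0,1)$ such that $(p,1-\eta\pm X_i)\in Q$ for all $p$ and $i$. Hence there is a $b\ge2$ with $1\pm X_i\in T_b(p)$ for all $p$ and $i$.

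Fix $p$ and $f$, and write $T_k=T_k(p)$. Scale $f$ so that $d^2\|f\|_1=1$. Then $f^*=1/\kappa$ and $\kappa\ge d^2$.

*Step 1: quadratic majorants.* If $A\pm a\in T_k$ and $A'\pm a'\in T_l$, then

$$AA'\pm aa'=\tfrac12(A+a)(A'\pm a')+\tfrac12(A-a)(A'\mp a')\in T_{k+l}.\tag{2}$$

By induction, $1\pm X^\alpha\in T_{b|\alpha|}$. Therefore $\|q\|_1\pm q\in T_{b\deg q}$ for every nonzero $q\in\mathbb R[X]$.

For $z\in[-1,1]^n$, Taylor's formula reads $f=f(z)+\nabla f(z)\cdot(X-z)+R_z$, where

$$R_z=\sum_{i,j}q_{ij}\,(X_i-z_i)(X_j-z_j),\qquad q_{ij}=\int_0^1(1-\lambda)\,(\partial_i\partial_jf)\big((1-\lambda)z+\lambda X\big)\,d\lambda .$$

The norm $\|\cdot\|_1$ is submultiplicative, and $\|(1-\lambda)z_i+\lambda X_i\|_1\le1$. Thus

$$\sum_{i,j}\|q_{ij}\|_1\le\sum_{i,j}\|\partial_i\partial_jf\|_1\le d^2\|f\|_1=1.$$

Each $|X-z|^2\pm(X_i-z_i)(X_j-z_j)$ is a sum of squares, and each nonzero $q_{ij}$ has degree at most $d-2$. So (2) gives

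$$|X-z|^2\pm R_z\in T_{bd}.\tag{3}$$

Define the quadratic polynomial

$$h_z=f(z)-f^*+\nabla f(z)\cdot(X-z)+|X-z|^2=(f-f^*)+(|X-z|^2-R_z).$$

The second expression and (3) show that $h_z\ge0$ on $K(p)$. The first shows that $\|h_z\|_1\le4n+4$, because $|f(z)|$, $f^*$ and $\sum_i|\partial_if(z)|$ are all at most $1$. So $(p,h_z)\in Q$.

Lemma 11 gives $h_z+f^*/2\in T_{k_1}$, with $k_1=C_Q\sqrt{2\kappa}\,\ln(4\kappa)$. Adding $|X-z|^2+R_z$ and using (3), we get

$$f-\tfrac12f^*+2|X-z|^2\in T_{k_1+bd}\qquad\text{for all }z\in[-1,1]^n.\tag{4}$$

*Step 2: averaging over $z$.* Apply Lemma 10 with $r=\lceil2\pi\sqrt{n\kappa}\,\rceil$, so that $V\le f^*/(4n)$ on $[-1,1]$. By Theorem 9, the polynomials $\varphi_j(X_i)$ and $f^*/(4n)-V(X_i)$ lie in $T_{br}$.

Take (4) at $z=(z_{j_1},\dots,z_{j_n})$, multiply it by $\varphi_{j_1}(X_1)\cdots\varphi_{j_n}(X_n)$, and sum over all $(j_1,\dots,j_n)$. Since $\sum_j\varphi_j=1$, the result is

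$$f-\tfrac12f^*+2\sum_{i=1}^nV(X_i)\in T_{k_1+bd+nbr}.$$

Adding $2\sum_i\big(f^*/(4n)-V(X_i)\big)$ shows that $f\in T_{k_1+bd+nbr}$. Because $1\le d\le\sqrt\kappa$, this degree is at most $C\sqrt\kappa\ln(2\kappa)$, where $C$ depends only on $C_Q$, $b$ and $n$. ∎

## 4 Conclusion

Compactness alone gives neither a parameter-independent degree bound nor uniform convergence. For nonempty feasible sets in the open unit cube, over a compact semi-algebraic parameter set, continuity of the feasible set restores Renner's bound for normalized objectives. Continuity of the optimal value restores uniform convergence. Both conditions are necessary for strictly feasible families.

Our constants are not explicit. By the lower bound of Taveira Blomenhofer et al. (2026, Th. 2.8), the rate in Theorem 5 cannot be improved in general, even when $P$ is a single point.
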